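\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\def\S{\mathbb{S}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\W{\mathbb{W}}
\def\E{\mathbf{E}}
\def\B{\mathcal{B}}
\def\eps{\varepsilon}

\begin{document}

\title{Semi-Uniform Feller Continuity of Nonlinear Filters Defined by Tame Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with nonlinear filters for systems defined by stochastic equations. A filter is known to be weakly continuous if the joint law of the next state and observation is semi-uniform Feller. Feinberg and Kasyanov (2023) showed that this property can be verified on a countable family of test functions that includes the constant function. We ask when the constant function alone is enough. Let the equations be continuous in probability and driven by a finite-dimensional noise with a density. We prove that, if the map generating the observation is real-analytic, semialgebraic or, more generally, locally definable in an o-minimal structure, then semi-uniform Feller continuity is equivalent to setwise continuity of the law of the observation. This law need not have a density. For definable state, observation, and control sets, another equivalent condition is that the laws of the observation are dominated and their average dimension is continuous. For semialgebraic equations on compact semialgebraic sets with Gaussian noise or noise uniform on a cube, these conditions imply H\"older continuity of the filter. Smoothness cannot replace definability: we construct a $C^\infty$ model in which the law of the observation is constant and the filter is not weakly continuous.
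\end{abstract}

\section{Introduction}\label{s1}

Control problems with hidden states are usually solved by passing to posterior distributions of the states, also called beliefs. This approach goes back to the 1960s \cite{As,Dy}, and it was justified for Borel spaces in \cite{Rh,Yu}. Standard theorems on existence and approximation of optimal policies require weak continuity of the filter, that is, of the transition probability for beliefs. Weak continuity of the original model does not guarantee this \cite[Example 4.1]{FKZ}.

Let $\W,$ $\Y,$ and $\A$ be the sets of hidden states, observations, and controls. A \emph{Markov Decision Process with Incomplete Information (MDPII)} is given by a transition probability $P(dw_{t+1}dy_{t+1}|w_t,y_t,a_t).$ In \emph{Platzman's model} \cite{Plat} the kernel $P$ does not depend on $y_t.$ The \emph{Partially Observable Markov Decision Process} ${\rm POMDP}_2$ is its particular case with $P=P_2(dw_{t+1}|w_t,a_t)Q_2(dy_{t+1}|a_t,w_{t+1}).$ An MDPII reduces to a \emph{Markov Decision Process with Complete Information (MDPCI)}, whose state consists of the belief and the observation. We denote its transition probability by $q.$ For Platzman's model the beliefs alone form the \emph{belief-MDP}, whose transition probability is denoted by $\hat q.$

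For ${\rm POMDP}_2,$ Feinberg, Kasyanov, and Zgurovsky \cite{FKZ} proved that $\hat q$ is weakly continuous if $P_2$ is weakly continuous and $Q_2$ is continuous in total variation. They also showed that setwise continuity of $Q_2$ is not enough. Kara, Saldi, and Y\"uksel \cite{Saldi} obtained the same conclusion when $P_2$ is continuous in total variation and $Q_2$ is control-free. In both cases $P$ is semi-uniform Feller. This property was introduced in \cite{FKZJOT}, and $P$ has it if and only if $q$ has it \cite{FKZSIAM}.

Semi-uniform Feller continuity is defined by means of bounded continuous test functions of the next hidden state. Starting from a condition in \cite{Saldi}, Feinberg and Kasyanov \cite{FK} proved that it suffices to use a countable convergence-determining family containing the constant function. The constant function plays a special role in their theorem. The corresponding test does not involve the next hidden state, and it says that the law of the next observation is continuous in total variation. This suggests the following question: \emph{for which models are all the other tests redundant?}

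We study this question for models defined by equations
\begin{equation}\label{eq:model}
w_{t+1}=F(w_t,y_t,a_t,\xi_t),\qquad y_{t+1}=G(w_t,y_t,a_t,\xi_t).
\end{equation}
Here $\xi_0,\xi_1,\ldots$ are independent random vectors in $\R^k$ with a common density, $\Y\subset\R^m,$ and $F$ and $G$ are continuous in probability in $(w_t,y_t,a_t).$ The other tests are redundant if $G$ is \emph{tame}, that is, locally definable in an o-minimal structure. This class contains real-analytic maps and piecewise polynomial maps, such as saturations and quantizers. In fact, less than the constant test is needed. By Theorem~\ref{th:main}, for tame $G$ the kernel $P$ is semi-uniform Feller if and only if the law of the observation is setwise continuous. For scalar observations it is enough to check that the mass of each point varies continuously.

If $\W,$ $\Y,$ and $\A$ are definable, Theorem~\ref{th:main} also shows that there are exactly two obstructions to semi-uniform Feller continuity. Either the laws of the observation are not dominated, or their average dimension jumps. For real-analytic $G$ and a connected parameter set with nonempty interior, this gives a necessary and sufficient rank condition. If both equations are semialgebraic, the spaces are compact and semialgebraic, and the noise is, for instance, Gaussian, then setwise continuity of the law of the observation implies H\"older continuity of the filter. On the other hand, Example~\ref{ex:smooth} shows that for $G\in C^\infty$ the constant test does not imply even weak continuity of the filter.

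The closest work on filters defined by equations is due to Feinberg, Ishizawa, Kasyanov, and Kraemer \cite{FIKK}. They give a sufficient condition for continuity in total variation of $P_2$ or $Q_2,$ which requires the noise to enter the corresponding equation through a diffeomorphism. Convergence in total variation of images of a measure was studied for differentiable maps in \cite{ABP,DLS} and for polynomials in Gaussian variables in \cite{BKZ,NNP}; see also \cite{KZ}. Those convergence results concern nondegenerate maps, for which the limiting law has a density, and they essentially cover that case of Theorem~\ref{th:main} for smooth $G.$ Here $G$ may be discontinuous, its rank is arbitrary and may vary, and the conditions are both necessary and sufficient. Our proofs borrow the smoothing argument of \cite[Theorem 3.2]{BKZ} and the method of estimating volumes by counting connected components of sections, which is standard in tame geometry \cite{YC}.

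Section~\ref{s2} characterizes tame semi-uniform Feller kernels and contains the main result, Theorem~\ref{th:main}. Section~\ref{s3} establishes the H\"older estimate. Section~\ref{s4} applies these results to MDPCIs, and Section~\ref{s5} deals with belief-MDPs and presents the examples.

\section{Tame Semi-Uniform Feller Stochastic Kernels}\label{s2}

For a metric space $\S,$ let $\B(\S)$ be its Borel $\sigma$-field, and let $\P(\S)$ be the space of probability measures on $\S$ with the topology of weak convergence. We write $\lambda$ for the Lebesgue measure, $\|\cdot\|$ for the total variation norm, $\nu_D$ for the restriction of a measure $\nu$ to a set $D,$ and $g_*\nu$ for the image of $\nu$ under a map $g.$ A \emph{box} is a product of bounded intervals, and $e_1,e_2,\ldots$ are the coordinate vectors. The letter $K$ denotes finite constants that may change from line to line.

Let $\S_1,$ $\S_2,$ and $\S_3$ be Borel subsets of Polish spaces. For a stochastic kernel $\Psi$ on $\S_1\times\S_2$ given $\S_3,$ consider the marginal kernel
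\[
\psi_s(B):=\Psi(\S_1\times B|s),\qquad B\in\B(\S_2),\ s\in\S_3.
\]
It is \emph{setwise continuous} if $s\mapsto\psi_s(B)$ is continuous for each $B\in\B(\S_2).$ It is \emph{dominated} if all $\psi_s$ are absolutely continuous with respect to one $\sigma$-finite measure.

\begin{definition}{\rm(\cite{FKZJOT})}
The kernel $\Psi$ is \emph{semi-uniform Feller} if every bounded continuous function $f:\S_1\to\R$ satisfies
\begin{equation}\label{eq:suf}
\sup_{B\in\B(\S_2)}\left|\int_{\S_1\times B}f(x)\Psi(dx\,dy|s_n)-\int_{\S_1\times B}f(x)\Psi(dx\,dy|s_0)\right|\to0
\end{equation}
whenever $s_n\to s_0$ in $\S_3.$
\end{definition}

\begin{theorem}\label{th:FK}{\rm(\cite[Theorem 4]{FK})}
The kernel $\Psi$ is semi-uniform Feller if and only if \eqref{eq:suf} holds for all $f$ from some countable set of bounded continuous functions that determines weak convergence on $\P(\S_1)$ and contains the function $f\equiv1.$
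\end{theorem}

For $f\equiv1,$ condition \eqref{eq:suf} means that $\|\psi_{s_n}-\psi_{s_0}\|\to0.$ To describe kernels for which this is enough, we recall some notions from \cite{vdD,vdDM}.

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n,$ $n=1,2,\ldots,$ called \emph{definable} sets, with three properties. It contains all semialgebraic sets. It is closed under finite unions, complements, products, and coordinate projections. Every definable subset of $\R$ is a finite union of points and intervals. A map is definable if its graph is definable. A family of sets $\{D_t\}_{t\in T}$ is definable if $T$ and $\{(t,x):t\in T,\,x\in D_t\}$ are definable, and similarly for families of maps. Objects described by first-order formulae in definable sets, such as closures, images, and derivatives, are definable, and this also holds in families. We call a set or a map \emph{locally definable} if its restriction to every box is definable.

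Semialgebraic sets form an o-minimal structure. In the larger structure $\R_{\rm an},$ every real-analytic map on $\R^n$ is locally definable. The structure $\R_{\rm an,exp}$ contains, in addition, the graph of the exponential function. We fix an arbitrary o-minimal structure and use the following standard facts; see \cite[Chapters 3, 4, and 7]{vdD} and \cite[Section 4]{vdDM}.

\begin{itemize}
\item[(O1)] Given a definable set, finitely many of its definable subsets, and a definable map on it, there is a finite partition of the set into \emph{cells} such that each of the subsets is a union of cells and the map is $C^1$ on each cell. A cell $C$ of dimension $r$ is a definable $C^1$ submanifold, which some coordinate projection $\pi_C$ maps diffeomorphically onto an open subset of $\R^r.$ The projection $T'\subset\R^p$ of a cell $Z\subset\R^p\times\R^k$ is a cell, and either $Z$ is open in $T'\times\R^k,$ or all sections $Z_t\subset\R^k$ are Lebesgue null.
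\item[(O2)] A nonempty definable set $D\subset\R^n$ satisfies $\dim(\bar D\setminus D)<\dim D=\dim\bar D.$ It is Lebesgue null if and only if its interior is empty. If a definable map is $C^1$ on a cell, then the dimension of the image of this cell equals the maximal rank of the map on it.
\item[(O3)] The numbers of connected components of the sets in a definable family are uniformly bounded.
\end{itemize}

Let $g$ be a definable map from an open box in $\R^k$ to $\R^m.$ By (O1), it is $C^1$ near almost every point. Its Jacobian matrix $\nabla g$ is considered only at such points, and conditions involving $\nabla g$ are understood to fail elsewhere. For every $r$ and every definable set $V\subset\R^m,$
\begin{equation}\label{eq:rank}
\dim g(\{\rank\nabla g\le r\})\le r,\qquad \rank\nabla g\le\dim V\ \mbox{ a.e. on }g^{-1}(V).
\end{equation}
The first inequality follows from (O1) and (O2). If the second one failed, then by (O2) it would fail on an open box contained in $g^{-1}(V),$ and the image of this box would have dimension greater than $\dim V.$

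For a cell $C\subset\R^m$ of dimension $r,$ let $J_C(g)(\xi)$ be the largest absolute value of the $r\times r$ minors of $\nabla(\pi_C\circ g)(\xi).$ We set $J_C(g):=1$ if $r=0.$ If $r>0,$ we set $J_C(g)(\xi):=0$ when $r>k$ or $g$ is not $C^1$ near $\xi.$ Almost every point of $g^{-1}(C)$ is interior, and $g=(\pi_C|_C)^{-1}\circ\pi_C\circ g$ near such a point. Therefore,
\begin{equation}\label{eq:Jpos}
J_C(g)>0\quad\mbox{a.e. on }\{g\in C,\ \rank\nabla g=\dim C\}.
\end{equation}

The following assumption describes the kernels studied in this paper.

\begin{Assumption}\label{A1}
The set $\S_2$ is contained in $\R^m,$ and for each $s\in\S_3$ the measure $\Psi(\,\cdot\,|s)$ is the law of $(F_s(\xi),G_s(\xi)),$ where
\begin{itemize}
\item[{\rm(i)}] the random vector $\xi\in\R^k$ has a law $\mu\ll\lambda;$
\item[{\rm(ii)}] the maps $F_s:\R^k\to\S_1$ and $G_s:\R^k\to\R^m$ are Borel, and $F_{s_n}\to F_{s_0}$ and $G_{s_n}\to G_{s_0}$ in probability $\mu$ whenever $s_n\to s_0;$
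\item[{\rm(iii)}] $G_s(\xi)=\Gamma(\theta(s),\xi)$ for a continuous map $\theta:\S_3\to\R^p$ and a locally definable map $\Gamma:\R^p\times\R^k\to\R^m.$
\end{itemize}
\end{Assumption}

The map $F$ need not be definable, and $\S_1$ and $\S_3$ may be infinite-dimensional. If $\S_3\subset\R^p,$ the usual choice is $\theta(s)=s.$ We regard $\psi_s=(G_s)_*\mu$ as a measure on $\R^m,$ and we set
\[
r_s(\xi):=\rank\nabla G_s(\xi),\qquad d(s):=\int r_s(\xi)\mu(d\xi).
\]
By \eqref{eq:rank}, the probability $\mu\{r_s\le r\}$ is the supremum of $\psi_s(V)$ over definable sets $V$ with $\dim V\le r.$ Thus $d(s)$ depends only on $\psi_s,$ and we call it the \emph{average dimension} of $\psi_s.$ For $m=1$ it is the mass of the nonatomic part of $\psi_s,$ in agreement with R\'enyi's dimension of a distribution \cite{Re}.

The following theorem is our main result.

\begin{theorem}\label{th:main}
Under Assumption~\ref{A1}, the following conditions are equivalent:
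\begin{itemize}
\item[{\rm(a)}] the kernel $\Psi$ is semi-uniform Feller;
\item[{\rm(b)}] the marginal kernel $\psi$ is continuous in total variation;
\item[{\rm(c)}] the marginal kernel $\psi$ is setwise continuous;
\item[{\rm(d)}] the function $s\mapsto\psi_s(V)$ is lower semi-continuous for each closed definable set $V\subset\R^m$ with $\dim V<m.$
\end{itemize}
These conditions imply
\begin{itemize}
\item[{\rm(e)}] the marginal kernel $\psi$ is dominated, and its average dimension $d$ is continuous on $\S_3.$
\end{itemize}
If the set $\theta(\S_3)$ is locally definable, then all five conditions are equivalent.
\end{theorem}

The proof uses four lemmas. In these lemmas $I\subset\R^k$ is an open box, $\{\gamma_t\}_{t\in T}$ is a definable family of maps from $I$ to $\R^m,$ the maps $g,g',g_0,g_1,\ldots$ are members of this family, and $\nu\ll\lambda$ is a finite measure on $I.$

\begin{lemma}\label{l:der}
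If $g_n\to g_0$ in measure $\nu,$ then $\nabla g_n\to\nabla g_0$ in measure $\nu.$
\end{lemma}

\begin{proof}
Let $u_n$ be a fixed coordinate of $g_n-g_0$ or of $g_0-g_n.$ Fix $j\le k,$ and consider the sets $\{|u_n|\le\delta,\ \partial_ju_n>\eps\},$ where $\eps,\delta>0.$ Their intersections with lines parallel to $e_j$ belong to one definable family. By (O3), each intersection consists of at most $N$ intervals, where $N$ does not depend on $n,$ $\eps,$ $\delta,$ or the line. The length of each interval is at most $2\delta/\eps.$ Hence the Lebesgue measures of these sets do not exceed $K\delta/\eps.$ Since $\nu\{|u_n|>\delta\}\to0,$
\[
\limsup_{n\to\infty}\nu\{\partial_ju_n>\eps\}\le\sup\{\nu(B):\lambda(B)\le K\delta/\eps\}.
\]
The right-hand side tends to $0$ as $\delta\to0.$
\end{proof}

For a cell $C\subset\R^m$ and $\eps,\delta>0,$ let
\[
E_C(g,g',\eps,\delta):=\{g\in C,\ g'\in C,\ J_C(g)>\eps,\ J_C(g')>\eps,\ |g-g'|\le\delta\}.
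\]

\begin{lemma}\label{l:est}
Let the maps $\gamma_t$ be uniformly bounded, $C\subset\R^m$ be a cell, and $\mathcal D$ be a definable family of subsets of $I.$ There is a constant $K$ such that, for all $g,g',\eps,\delta,$ and $D_0\in\mathcal D,$ the set $D:=D_0\cap E_C(g,g',\eps,\delta)$ satisfies
\[
\|g_*\lambda_D-g'_*\lambda_D\|\le K\sqrt{\delta/\eps}.
\]
\end{lemma}

\begin{proof}
Let $r:=\dim C.$ The left-hand side vanishes if $r=0$ or $r>k,$ so let $1\le r\le k.$ Set $\sigma:=(\pi_C\circ g)_*\lambda_D$ and $\sigma':=(\pi_C\circ g')_*\lambda_D.$ Since $\pi_C$ is injective on $C,$ it suffices to estimate $\|\sigma-\sigma'\|.$

We first bound the effect of a translation on $\sigma.$ Partition $D$ according to the first minor of $\nabla(\pi_C\circ g)$ whose absolute value exceeds $\eps,$ and let $D'$ be one of the parts. After renumbering the variables, its minor corresponds to $\xi_1,\ldots,\xi_r.$ The map
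\[
L(\xi):=(\pi_C(g(\xi)),\xi_{r+1},\ldots,\xi_k)
\]
is a local diffeomorphism at each point of $D'.$ Hence the sets $D'\cap L^{-1}(x)$ are discrete, and by (O3) they have at most $N$ points, with $N$ independent of all parameters. By the change of variables formula, $L_*\lambda_{D'}$ has the density
\[
\varrho(x)=\sum_{\xi\in D'\cap L^{-1}(x)}|\det\nabla L(\xi)|^{-1}\le N/\eps.
\]
Because the sum has at most $N$ terms, all these densities belong to one definable family. They vanish outside a fixed box. By (O3), the sets $\{\varrho>c\},$ $c>0,$ meet each line parallel to $e_j$ in a uniformly bounded number of intervals. So the symmetric difference of such a set and its translation by $he_j$ has measure at most $K|h|.$ Integration over $c\in(0,N/\eps)$ gives
\[
\int|\varrho(x+he_j)-\varrho(x)|dx\le K|h|/\eps.
\]
Project onto the first $r$ coordinates and sum over the parts $D'.$ It follows that translation by $v\in\R^r$ changes $\sigma$ by at most $K|v|/\eps$ in total variation. The same holds for $\sigma'.$

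Let $\kappa$ be the uniform distribution on $[0,h]^r.$ Then
\[
\|\sigma*\kappa-\sigma\|+\|\sigma'*\kappa-\sigma'\|\le Kh/\eps.
\]
For $\xi\in D,$ the translations of $\kappa$ by $\pi_C(g(\xi))$ and by $\pi_C(g'(\xi))$ differ by at most $K\delta/h$ in total variation. Integration over $D$ yields $\|\sigma*\kappa-\sigma'*\kappa\|\le K\delta/h.$ It remains to take $h=\sqrt{\eps\delta}.$
\end{proof}

\begin{lemma}\label{l:tv}
Let $g_n\to g_0$ in measure $\nu.$ Suppose that for each $r=0,\ldots,m-1$ there is a definable set $V_r\subset\R^m$ such that $\dim V_r\le r$ and
\begin{equation}\label{eq:leak}
\nu\{\rank\nabla g_0=r,\ g_n\notin V_r\}\to0.
\end{equation}
Then $\|(g_n)_*\nu-(g_0)_*\nu\|\to0.$
\end{lemma}

\begin{proof}
The map $\beta(y):=y/\sqrt{1+|y|^2}$ is a semialgebraic diffeomorphism of $\R^m$ onto the open unit ball. It preserves ranks, dimensions, and total variation distances. Composing with $\beta,$ we may assume that the maps $\gamma_t$ are uniformly bounded. By (O2), we may take the sets $V_r$ closed. Put $V_m:=\R^m.$

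The hypotheses are inherited by restrictions of $\nu,$ and the conclusion is preserved under finite sums of measures. So we may assume that $\rank\nabla g_0=r$ $\nu$-a.e. for a single $r.$ Since $V_r$ is closed, \eqref{eq:leak} implies that $g_0\in V_r$ $\nu$-a.e.

Partition $V_r$ into cells. Let $V'$ be the union of the cells of dimension less than $r$ and of the sets $\bar C\setminus C$ over all cells $C.$ Then $\dim V'<r,$ and $\nu\{g_0\in V'\}=0$ by \eqref{eq:rank}. Splitting $\nu$ again, we may assume that $g_0\in C\setminus V'$ $\nu$-a.e. for a single cell $C$ of dimension $r.$ No point of $C\setminus V'$ belongs to the closure of $V_r\setminus C.$ Hence convergence in measure and \eqref{eq:leak} give $\nu\{g_n\notin C\}\to0.$ By Lemma~\ref{l:der}, the sets $E_n:=E_C(g_0,g_n,\eps,\delta)$ satisfy
\[
\limsup_{n\to\infty}\nu(I\setminus E_n)\le\nu\{J_C(g_0)\le2\eps\}.
\]

Given $\eta>0,$ choose finitely many boxes $B_i\subset I$ and numbers $c_i\ge0$ with $\|\nu-\sum_ic_i\lambda_{B_i}\|\le\eta.$ Lemma~\ref{l:est}, applied to the sets $B_i\cap E_n,$ yields
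\[
\limsup_{n\to\infty}\|(g_n)_*\nu-(g_0)_*\nu\|\le2\nu\{J_C(g_0)\le2\eps\}+2\eta+K\sqrt{\delta/\eps}\,\sum_ic_i.
\]
Let $\delta\to0,$ then $\eta\to0,$ and then $\eps\to0.$ In view of \eqref{eq:Jpos}, the limit is $0.$
\end{proof}

The last lemma shows that, for dominated families, the sets $V_r$ can be chosen independently of the parameter.

\begin{lemma}\label{l:dom}
Let the measures $(\gamma_t)_*\nu,$ $t\in T,$ be dominated. Then for each $r=0,\ldots,m$ there is a definable set $V_r\subset\R^m$ such that $\dim V_r\le r$ and
\[
\nu\{\rank\nabla\gamma_t=r,\ \gamma_t\notin V_r\}=0\quad\mbox{for all }t\in T.
\]
\end{lemma}

\begin{proof}
Partition the set $\{(t,\xi):\rank\nabla\gamma_t(\xi)=r\}$ into cells on which the map $\gamma(t,\xi):=\gamma_t(\xi)$ is $C^1.$ Cells with null sections can be ignored. Let $Z$ be one of the remaining cells. It is open in $T'\times\R^k$ for a cell $T'\subset T.$ Let $Z'\subset Z$ be the set on which the rank of $\gamma|_Z,$ as a function of both variables, exceeds $r.$ By (O1) and (O2), $\dim\gamma(Z\setminus Z')\le r.$ We define $V_r$ as the union of the sets $\gamma(Z\setminus Z').$ It remains to prove that $\nu(Z'_t)=0$ for all $t.$

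Suppose that this is false. Then there is a point $(t_0,\xi_0)\in Z'$ such that $\xi_0$ belongs to the support of $\nu.$ By the definition of $Z',$ there is a $C^1$ curve $t(u)$ in $T'$ with $t(0)=t_0$ for which $H(u,\xi):=\gamma(t(u),\xi)$ has rank $r+1$ at $(0,\xi_0).$ Near this point, $H$ has rank $r$ in $\xi$ and rank $r+1$ in $(u,\xi).$ Thus every vector in the kernel of its differential has zero $u$-component.

By the constant rank theorem, $(0,\xi_0)$ has a neighborhood $O$ in which the level sets of $H$ are connected $C^1$ manifolds. The coordinate $u$ is therefore constant on each of them. Choose $u_0>0$ and an open set $U\ni\xi_0$ with $(-u_0,u_0)\times U\subset O.$ The $\sigma$-compact sets $H(u,U),$ $|u|<u_0,$ are pairwise disjoint, and
\[
(\gamma_{t(u)})_*\nu\,(H(u,U))\ge\nu(U)>0.
\]
So the dominating measure is positive on uncountably many disjoint sets. This contradicts its $\sigma$-finiteness.
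\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) are immediate. Consider the following auxiliary condition.
\begin{itemize}
\item[($*$)] For each sequence $s_n\to s_0,$ each open box $I\subset\R^k,$ and each $r<m,$ there is a definable set $V_r$ such that $\dim V_r\le r$ and $\mu_I\{r_{s_0}=r,\ G_{s_n}\notin V_r\}\to0.$
\end{itemize}
Since the sequence $\theta(s_n)$ is bounded, the restrictions of $G_{s_0},G_{s_1},\ldots$ to $I$ belong to one definable family, and the lemmas apply to them.

(d)$\Rightarrow$($*$). Let $V\subset\R^m$ be closed. Convergence in probability implies that $\mu\{G_{s_n}\in V,\ G_{s_0}\notin V\}\to0.$ In addition,
\[
\mu\{G_{s_0}\in V,\ G_{s_n}\notin V\}=\psi_{s_0}(V)-\psi_{s_n}(V)+\mu\{G_{s_n}\in V,\ G_{s_0}\notin V\}.
\]
Therefore, if $s\mapsto\psi_s(V)$ is lower semi-continuous, then
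\begin{equation}\label{eq:sym}
\mu\big(\{G_{s_n}\in V\}\,\triangle\,\{G_{s_0}\in V\}\big)\to0.
\end{equation}
Let $V_r$ be the closure of $G_{s_0}(I\cap\{r_{s_0}=r\}).$ Then $\dim V_r\le r$ by \eqref{eq:rank} and (O2), and \eqref{eq:sym} with $V=V_r$ gives ($*$).

($*$)$\Rightarrow$(a). It suffices to prove \eqref{eq:suf} for continuous $f:\S_1\to[0,1].$ The measure $\nu(d\xi):=f(F_{s_0}(\xi))\mu_I(d\xi)$ does not exceed $\mu_I,$ so it satisfies the hypotheses of Lemma~\ref{l:tv}. The supremum in \eqref{eq:suf} is at most
\[
\int|f(F_{s_n})-f(F_{s_0})|d\mu+\|(G_{s_n})_*\nu-(G_{s_0})_*\nu\|+\mu(\R^k\setminus I).
\]
The first term tends to $0$ by Assumption~\ref{A1}(ii), and the second one tends to $0$ by Lemma~\ref{l:tv}. The third term can be made arbitrarily small by the choice of $I.$ Thus (a)--(d) and ($*$) are equivalent.

For the statements about (e), let $s_n\to s_0.$ The rank of a matrix is lower semi-continuous, so Lemma~\ref{l:der} shows that, under Assumption~\ref{A1} alone,
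\begin{equation}\label{eq:lsc}
\mu\{r_{s_n}<r_{s_0}\}\to0.
\end{equation}

Suppose that (a)--(d) hold. By (b), the kernel $\psi$ is dominated by $\sum_j2^{-j}\psi_{s^j},$ where $s^1,s^2,\ldots$ is a dense sequence in $\S_3.$ By \eqref{eq:rank}, $r_{s_n}\le r$ a.e. on $\{G_{s_n}\in V_r\}.$ So ($*$) gives $\mu_I\{r_{s_n}>r_{s_0}\}\to0$ for every $I.$ Together with \eqref{eq:lsc}, this implies $d(s_n)\to d(s_0).$

Conversely, let (e) hold and $\theta(\S_3)$ be locally definable. The ranks are bounded integers, so \eqref{eq:lsc} and $d(s_n)\to d(s_0)$ imply $\mu\{r_{s_n}\ne r_{s_0}\}\to0.$ Let $T$ be the intersection of $\theta(\S_3)$ with a box containing $\theta(s_0),\theta(s_1),\ldots.$ Apply Lemma~\ref{l:dom} to $\gamma_t=\Gamma(t,\cdot),$ $t\in T,$ and $\nu=\mu_I.$ The resulting sets $V_r$ satisfy
\[
\mu_I\{r_{s_0}=r,\ G_{s_n}\notin V_r\}\le\mu\{r_{s_n}\ne r_{s_0}\}\to0,
\]
and ($*$) holds.
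\end{proof}

\begin{Remark}\label{r:scalar}
{\rm Condition ($*$) shows that, under Assumption~\ref{A1}, semi-uniform Feller continuity does not depend on $F$ and depends on $\mu$ only through its null sets. If $m=1,$ the sets in (d) are finite. Thus, for scalar observations, $\Psi$ is semi-uniform Feller if and only if $s\mapsto\psi_s(\{y\})$ is continuous for each $y\in\R.$ Neither part of (e) can be omitted. For $\S_3=[0,1]$ and $k=m=1,$ the map $G_s(\xi)=s$ has $d\equiv0,$ but its laws are not dominated. The laws of $G_s(\xi)=s\xi$ are dominated, but $d$ jumps at $s=0.$}
\end{Remark}

For analytic maps, the criterion does not involve the noise distribution at all.

\begin{corollary}\label{c:an}
Let Assumption~\ref{A1}{\rm(i, ii)} hold, where $\S_3\subset\R^p$ is connected and has nonempty interior. Let $G_s(\xi)=\Gamma(s,\xi)$ for a real-analytic map $\Gamma:\R^p\times\R^k\to\R^m,$ and let $r^*$ be the maximal rank of the Jacobian matrix of $\Gamma$ in all $p+k$ variables. Then $\Psi$ is semi-uniform Feller if and only if
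\[
\max_{\xi\in\R^k}\rank\nabla G_s(\xi)=r^*\quad\mbox{for each }s\in\S_3.
\]
\end{corollary}

\begin{proof}
Assumption~\ref{A1}(iii) holds in $\R_{\rm an}.$ A nonzero analytic function vanishes only on a null set. Hence $r_s$ equals its maximum almost everywhere, and this maximum is $d(s).$ If $d\equiv r^*,$ then ($*$) holds with $V_{r^*}$ equal to the image under $\Gamma$ of a sufficiently large box and with the other sets $V_r$ empty.

Conversely, let $\Psi$ be semi-uniform Feller. By (e), the integer-valued function $d$ is continuous, so it equals a constant $r.$ Apply Lemma~\ref{l:dom} to an open box $T\subset\S_3$ and $\nu=\mu_I,$ where $\mu(I)>0.$ By Fubini's theorem, $\Gamma^{-1}(V_r)\cap(T\times I)$ has positive Lebesgue measure. By \eqref{eq:rank}, applied to $\Gamma,$ the rank of $\Gamma$ is at most $r$ on a set of positive measure. By analyticity this holds everywhere, and $r=r^*.$
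\end{proof}

\section{H\"older Continuity of Tame Stochastic Kernels}\label{s3}

An o-minimal structure is \emph{polynomially bounded} if every definable function on $\R$ grows at most polynomially at $+\infty.$ In such a structure, a definable function $\omega$ with $\omega(0+)=0$ satisfies $\omega(u)=O(u^\alpha)$ as $u\downarrow0$ for some $\alpha>0$ \cite[Section 4]{vdDM}. The semialgebraic structure and $\R_{\rm an}$ are polynomially bounded.

\begin{Assumption}\label{A2}
Assumption~\ref{A1} holds for a polynomially bounded structure, and
\begin{itemize}
\item[{\rm(i)}] $\S_1\subset\R^l$ is bounded, $\S_3\subset\R^p$ is compact and definable, and $\theta(s)=s;$
\item[{\rm(ii)}] $\mu$ is concentrated on $I=(0,1)^k,$ and its density is positive and Lipschitz on $I;$
\item[{\rm(iii)}] the maps $(s,\xi)\mapsto F_s(\xi)$ and $(s,\xi)\mapsto G_s(\xi)$ are definable on $\S_3\times I.$
\end{itemize}
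\end{Assumption}

Standard Gaussian noise is covered if $F$ and $G$ are definable on $\S_3\times\R^k.$ Indeed, the semialgebraic substitution $\xi_i=(2v_i-1)/(v_i(1-v_i))$ transforms it into a noise $v$ satisfying (ii).

\begin{theorem}\label{th:hol}
Let Assumption~\ref{A2} hold, and let the marginal kernel $\psi$ be setwise continuous. Then there are $K<\infty$ and $\alpha\in(0,1]$ with the following property. For all $s,s'\in\S_3$ there are random elements $(X,Y)$ and $(X',Y')$ with the laws $\Psi(\,\cdot\,|s)$ and $\Psi(\,\cdot\,|s')$ such that
\begin{equation}\label{eq:hol}
\E|X-X'|+\Pr\{Y\ne Y'\}\le K|s-s'|^\alpha.
\end{equation}
\end{theorem}

The proof uses a version of the {\L}ojasiewicz inequality for volumes. The volume of a definable set need not be a definable function of the parameters, so we first compare it with a definable quantity.

\begin{lemma}\label{l:loj}
Let $\{D_t\}_{t\in T}$ be a definable family of subsets of a box in $\R^n.$ Let $h(t)$ be the supremum of the numbers $h$ such that $D_t$ contains a translation of $[0,h]^n,$ where $\sup\emptyset:=0.$ Then
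\begin{equation}\label{eq:cube}
h(t)^n\le\lambda(D_t)\le Kh(t),\qquad t\in T.
\end{equation}
Suppose, in addition, that the structure is polynomially bounded, $\tau:T\to[0,\infty)$ is definable, and $\lambda(D_{t_j})\to0$ whenever $\tau(t_j)\to0.$ Then $\lambda(D_t)\le K\tau(t)^\alpha$ for some $\alpha\in(0,1]$ and all $t\in T.$
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:cube} is clear. For $h>h(t),$ let $D^0:=D_t$ and
\[
D^j:=\{x:x+[0,h]e_j\subset D^{j-1}\},\qquad j=1,\ldots,n.
\]
These sets form definable families with the parameters $t$ and $h,$ and $D^n=\emptyset.$ By (O3), $D^{j-1}$ meets each line parallel to $e_j$ in a uniformly bounded number of intervals. Passing to $D^j$ shortens each of them by at most $h.$ Hence $\lambda(D^{j-1}\setminus D^j)\le Kh.$ Summing over $j$ and letting $h\downarrow h(t),$ we obtain \eqref{eq:cube}.

The function $\omega(u):=\sup\{h(t):\tau(t)\le u\}$ is bounded and definable, and $\omega(0)=\omega(0+)=0$ by the first inequality in \eqref{eq:cube}. Thus $\omega(u)\le Ku^\alpha$ for some $\alpha\in(0,1]$ and all $u\ge0.$ The second inequality in \eqref{eq:cube} completes the proof.
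\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hol}]
Replacing $G_s$ with $\beta\circ G_s,$ where $\beta$ is the map from the proof of Lemma~\ref{l:tv}, affects neither the hypotheses nor the conclusion. So let $G$ be bounded. The measures $\mu$ and $\lambda_I$ are equivalent, and all sets below are subsets of $I$ unless stated otherwise.

By Theorem~\ref{th:main}, the kernel $\psi$ is dominated. Take the sets $V_0,\ldots,V_m$ from Lemma~\ref{l:dom} with $T=\S_3,$ and partition $\R^m$ into cells so that each $V_r$ is a union of cells. Let $C_s(\xi)$ be the cell containing $G_s(\xi),$ and let $J_s(\xi):=J_{C_s(\xi)}(G_s)(\xi).$ Lemma~\ref{l:dom} gives $\dim C_s\le r_s$ a.e., and \eqref{eq:rank} gives the opposite inequality. By \eqref{eq:Jpos}, $J_s>0$ a.e. for each $s\in\S_3.$

Let $s_n\to s_0.$ Each cell is a difference of two closed sets, so \eqref{eq:sym} implies $\lambda\{C_{s_n}\ne C_{s_0}\}\to0.$ By Lemma~\ref{l:der}, $J_{s_n}\to J_{s_0}$ in measure. In particular, $\lambda\{J_{s_n}\le\eps_n\}\to0$ whenever $\eps_n\to0.$

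Write $u:=|s-s'|.$ Since $\S_3$ is compact, these facts and Assumption~\ref{A1}(ii) show that the left-hand sides below tend to $0$ uniformly in $s$ and $s'$ as $u\to0$ and $\eps\to0,$ respectively. The integral is the volume of the region under the graph of a bounded definable function. Hence Lemma~\ref{l:loj} gives $\alpha_1\in(0,1]$ such that
\begin{equation}\label{eq:three}
\begin{gathered}
\lambda\{C_s\ne C_{s'}\}+\int_I\big(|F_s-F_{s'}|+|G_s-G_{s'}|\big)d\lambda\le Ku^{\alpha_1},\\
\lambda\{J_s\le\eps\}\le K\eps^{\alpha_1}.
\end{gathered}
\end{equation}

It suffices to consider $0<u\le1.$ Set $\delta:=u^{\alpha_1/2},$ $\eps:=u^{\alpha_1/4},$ and $\alpha_2:=\alpha_1^2/8.$ The sets $E_C(G_s,G_{s'},\eps,\delta)$ are disjoint for different cells $C.$ By \eqref{eq:three} and Markov's inequality, they cover $I$ up to a set of measure at most $Ku^{\alpha_2}.$ Apply Lemma~\ref{l:est} for each cell to the definable family of sets $D=B\cap F_s^{-1}(B'),$ where $B\subset I$ and $B'\subset\R^l$ are boxes. Since $\sqrt{\delta/\eps}\le u^{\alpha_2},$ all such sets satisfy
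\begin{equation}\label{eq:boxes}
\|(G_s)_*\lambda_D-(G_{s'})_*\lambda_D\|\le Ku^{\alpha_2}.
\end{equation}

Divide $I$ into $N^k$ equal cubes. Divide a cube containing $\S_1$ into $N^l$ equal cubes, and let $[x]$ denote the one containing $x.$ The density of $\mu$ differs by at most $K/N$ from a bounded function that is constant on each cube in $I.$ Summing \eqref{eq:boxes} over pairs of cubes, we see that the laws of $([F_s],G_s)$ and $([F_s],G_{s'})$ under $\mu$ differ in total variation by at most
\[
\eta:=K\big(N^{-1}+N^{k+l}u^{\alpha_2}\big).
\]
Take a maximal coupling of these two laws, and then sample the noises from their conditional distributions. This gives random vectors $\xi$ and $\xi',$ each with the law $\mu,$ such that
\[
[F_s(\xi)]=[F_s(\xi')]\quad\mbox{and}\quad G_s(\xi)=G_{s'}(\xi')
\]
with probability at least $1-\eta.$ Let $(X,Y):=(F_s(\xi),G_s(\xi))$ and $(X',Y'):=(F_{s'}(\xi'),G_{s'}(\xi')).$ By \eqref{eq:three}, the left-hand side of \eqref{eq:hol} is at most $K(\eta+N^{-1}+u^{\alpha_1}).$ The choice $\alpha:=\alpha_2/(k+l+1)$ and $N:=\lceil u^{-\alpha}\rceil$ proves \eqref{eq:hol}.
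\end{proof}

\begin{Remark}
{\rm For semialgebraic models, semi-uniform Feller continuity can be decided by an algorithm. Let Assumption~\ref{A1} hold with $\theta(s)=s,$ and let $\mu$ be equivalent to $\lambda_E.$ Suppose that $\S_3,$ $E,$ and $\Gamma$ are semialgebraic and are given by polynomials with rational coefficients. Let $V_r(s_0)$ be the closure of $G_{s_0}(\{r_{s_0}=r\}).$ The proof of Theorem~\ref{th:main} shows that (a) is equivalent to ($*$) with these sets. By \eqref{eq:cube}, this means that, for all $s_0\in\S_3,$ $r<m,$ $h>0,$ and boxes $I,$ the set
\[
E\cap I\cap\{r_{s_0}=r,\ G_s\notin V_r(s_0)\}
\]
contains no translation of $[0,h]^k$ if $s\in\S_3$ is sufficiently close to $s_0.$ This is a first-order sentence over the real field, and Tarski's decision procedure \cite{Ta} applies to it.}
\end{Remark}

\section{Continuity of Transition Probabilities for MDPCIs with Tame Observations}\label{s4}

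Consider an MDPII with a transition probability $P,$ for example the one defined by \eqref{eq:model}. In the notation of Section~\ref{s2}, $\Psi=P,$ $\S_1=\W,$ $\S_2=\Y,$ and $\S_3=\W\times\Y\times\A.$ For a belief $z\in\P(\W),$ let
\[
R(\,\cdot\,|z,y,a):=\int_\W P(\,\cdot\,|w,y,a)z(dw).
\]
Let $(X,Y)$ have the law $R(\,\cdot\,|z,y,a),$ and let $Z$ be the conditional distribution of $X$ given $Y.$ The transition probability $q(\,\cdot\,|z,y,a)$ of the MDPCI is the law of $(Z,Y)$ on $\P(\W)\times\Y.$

\begin{theorem}\label{th:FKZ}{\rm(\cite[Theorem 6.2]{FKZSIAM})}
The kernel $q$ is semi-uniform Feller if and only if the kernel $P$ is semi-uniform Feller.
\end{theorem}

Semi-uniform Feller kernels are weakly continuous \cite{FKZJOT}. The next theorem replaces the condition on $P$ in Theorem~\ref{th:FKZ} with a condition on the observation alone. For bounded $\W\subset\R^l,$ let $\rho$ be the Kantorovich metric on $\P(\W),$ that is, the smallest expected distance between random vectors with the given laws.

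\begin{theorem}\label{th:mdpci}
Let the kernel $P$ satisfy Assumption~\ref{A1}.
\begin{itemize}
\item[{\rm(a)}] The kernel $q$ is semi-uniform Feller if and only if the function $(w,y,a)\mapsto P(\W\times B|w,y,a)$ is continuous for each $B\in\B(\Y).$
\item[{\rm(b)}] Let these equivalent conditions and Assumption~\ref{A2} hold. Then there are $K<\infty$ and $\alpha\in(0,1]$ such that any two measures $q(\,\cdot\,|z,y,a)$ and $q(\,\cdot\,|z',y',a')$ are the laws of random elements $(Z,Y)$ and $(Z',Y')$ with
\[
\E\rho(Z,Z')+\Pr\{Y\ne Y'\}\le K\big(\rho(z,z')+|y-y'|+|a-a'|\big)^\alpha.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Statement (a) follows from Theorems~\ref{th:main} and \ref{th:FKZ}.

To prove (b), observe that the left-hand side of \eqref{eq:hol} is the expectation of a nonnegative lower semi-continuous cost. For such a cost an optimal coupling exists, and the optimal cost between two mixtures does not exceed the mixture of the optimal costs \cite[Theorems 4.1 and 4.8]{Vi}. Mix with respect to an optimal coupling of $z$ and $z'.$ Theorem~\ref{th:hol} and Jensen's inequality give $(X,Y)$ and $(X',Y')$ with the laws $R(\,\cdot\,|z,y,a)$ and $R(\,\cdot\,|z',y',a')$ such that
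\begin{equation}\label{eq:R}
\E|X-X'|+\Pr\{Y\ne Y'\}\le K\big(\rho(z,z')+|y-y'|+|a-a'|\big)^\alpha.
\end{equation}

Let $Z$ and $Z'$ be the conditional distributions of $X$ given $Y$ and of $X'$ given $Y'.$ Let $\Omega_0:=\{Y=Y'\},$ and let $\Delta$ be the diameter of $\W.$ On $\Omega_0,$ let $\zeta$ and $\zeta'$ be the conditional distributions of $X$ and $X'$ given the event $\Omega_0$ and the common value of $Y$ and $Y'.$ Then
\[
\E[\rho(\zeta,\zeta');\Omega_0]\le\E|X-X'|.
\]
The measure $Z$ is a mixture in which $\zeta$ has the weight $\Pr\{\Omega_0|Y\}.$ Hence $\rho(Z,\zeta)\le\Delta\Pr\{Y\ne Y'|Y\}$ on $\Omega_0.$ Similarly, $\rho(Z',\zeta')\le\Delta\Pr\{Y\ne Y'|Y'\}$ on $\Omega_0.$ Since $\rho(Z,Z')\le\Delta$ outside $\Omega_0,$
\[
\E\rho(Z,Z')\le\E|X-X'|+3\Delta\Pr\{Y\ne Y'\}.
\]
Together with \eqref{eq:R}, this proves (b).
\end{proof}

\section{Continuity of Belief-MDPs with Tame and Smooth Observations}\label{s5}

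For Platzman's model we take $\S_3=\W\times\A.$ The results of Section~\ref{s4} then hold with the argument $y$ omitted, and $\hat q(\,\cdot\,|z,a)$ is the law of $Z.$ In particular, Assumption~\ref{A2} does not require $\Y$ to be compact. If a ${\rm POMDP}_2$ is given by a state equation and an observation equation, then $\xi$ consists of both noises, and $G$ is obtained by substituting the first equation into the second one.

For ${\rm POMDP}_2,$ the kernel $P$ is known to be semi-uniform Feller in two cases (\cite{FKZSIAM}; see \cite[Section 4]{FK}):
\begin{itemize}
\item[(i)] $P_2$ is weakly continuous, and $Q_2$ is continuous in total variation;
\item[(ii)] $P_2$ is continuous in total variation, and $Q_2$ is continuous in total variation as a function of the control.
\end{itemize}

\begin{corollary}\label{c:belief}
The kernel $\hat q$ is weakly continuous in each of the following cases:
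\begin{itemize}
\item[{\rm(a)}] for Platzman's model, if $P$ satisfies Assumption~\ref{A1} and the marginal kernel $P(\W\times\cdot\,|w,a)$ is setwise continuous;
\item[{\rm(b)}] for ${\rm POMDP}_2,$ if $P_2$ is weakly continuous, and $Q_2$ is setwise continuous and satisfies Assumption~\ref{A1} with a singleton $\S_1.$
\end{itemize}
If Assumption~\ref{A2} holds in case {\rm(a)}, then $(z,a)\mapsto\hat q(\,\cdot\,|z,a)$ is H\"older continuous, where $\P(\W)$ carries the metric $\rho$ and $\P(\P(\W))$ carries the Kantorovich metric generated by $\rho.$
\end{corollary}

\begin{proof}
Case (a) and the last statement follow from Theorem~\ref{th:mdpci}. In case (b), Theorem~\ref{th:main} shows that $Q_2$ is continuous in total variation, and condition (i) holds.
\end{proof}

Thus, the failure of setwise continuous observation kernels to give a continuous filter, observed in \cite[Example 4.1]{FKZ}, cannot occur under Assumption~\ref{A1}. Case (a) also applies when both the dynamics and the sensor are degenerate.

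\begin{example}
The kernel $P$ of a ${\rm POMDP}_2$ is semi-uniform Feller, although neither $P_2$ nor $Q_2$ is setwise continuous.

{\rm Let $\W=\R^2$ and $\Y=\A=\R.$ Write $w=(x,v),$ and let
\[
x_{t+1}=x_t+v_t,\qquad v_{t+1}=v_t+a_t+\xi_t,\qquad y_{t+1}=\max\{x_{t+1}^2+v_{t+1}^2,1\},
\]
where the scalar noise has a law $\mu$ with an arbitrary density. The coordinate $x_{t+1}$ and the sensor are deterministic, so $P_2$ and $Q_2$ are not setwise continuous. The only possible atom of the observation is $y=1,$ and its mass is
\[
\mu\{\xi:(x+v)^2+(v+a+\xi)^2\le1\}.
\]
This function is continuous in $(x,v,a)$ because equality holds for at most two values of $\xi.$ By Remark~\ref{r:scalar}, $P$ is semi-uniform Feller.}
\end{example}

The next example shows that definability in Assumption~\ref{A1}(iii) cannot be replaced with infinite differentiability.

\begin{example}\label{ex:smooth}
There is a ${\rm POMDP}_2$ with $\W=\A=[0,1]$ and $\Y=\R,$ defined by $C^\infty$ equations with uniform noise, in which the law of the next observation does not depend on $(w,a),$ but $\hat q$ is not weakly continuous. In particular, $P$ is not semi-uniform Feller.

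{\rm Let $\xi=(\xi_1,\xi_2)$ be uniform on $[0,1]^2.$ The next state is $\xi_2,$ and the next observation is $G(a,\xi),$ where $G$ is constructed below. This is a ${\rm POMDP}_2$ with the observation noise $\xi_1.$

Let $[0,1]\supset M_1\supset M_2\supset\ldots$ be the stages in the construction of a fat Cantor set. That is, each $M_n$ is a finite union of disjoint nondegenerate closed intervals, $\lambda(M_n)\ge1/2,$ and $\bigcap_nM_n$ is nowhere dense. Choose $b_n\in C^\infty(\R)$ with $b_n'=0$ on $M_n$ and $b_n'>0$ outside $M_n.$

Let $\vartheta:\R^2\to[0,\pi/2]$ be a nonzero rotation-invariant $C^\infty$ function with compact support in the open unit disc. For $c\in[0,1],$ let $\Theta_c$ rotate each point $v\in\R^2$ about the origin by the angle $c\vartheta(v).$ This map preserves area, maps $[-1,1]^2$ onto itself, and is the identity near the boundary of this square. Let $\chi:\R\to[0,1]$ be a $C^\infty$ function with compact support in $(1,2)$ and with $\chi(3/2)=1.$

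For $a\in(2^{-n},2^{-n+1}],$ $n=1,2,\ldots,$ define $\Phi_a:\R^2\to\R^2$ as follows. For each interval $U$ of $M_n,$ rescale the sides of the rectangle $U\times[0,1]$ to $[-1,1],$ and let $\Phi_a$ act as $\Theta_{\chi(2^na)}$ in the resulting coordinates $v=(v_1,v_2).$ Outside these rectangles, and for $a\notin(0,1],$ let $\Phi_a$ be the identity. Denote the first coordinate of $\Phi_a(\xi)$ by $\phi(a,\xi).$ The function $\phi$ is $C^\infty$ for $a\ne0,$ and the random variable $\phi(a,\xi)$ is uniform on $[0,1]$ for every $a.$

If $a\le2^{-j+1},$ then the numbers $\phi(a,\xi)$ and $\xi_1$ either coincide or lie in the same interval of $M_j.$ Hence $b_j(\phi(a,\xi))=b_j(\xi_1)$ for such $a,$ and $b_j\circ\phi\in C^\infty(\R^3).$ Choose $\eps_j>0$ so that $\eps_jb_j\circ\phi$ and its partial derivatives of order at most $j$ are bounded by $2^{-j}$ on $[-j,j]^3.$ Set
\[
b:=\sum_{j=1}^\infty\eps_jb_j,\qquad G:=b\circ\phi.
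\]
Then $G\in C^\infty(\R^3),$ and the law of $G(a,\xi)$ does not depend on $a.$ The function $b$ is strictly increasing because $\bigcap_nM_n$ is nowhere dense. So observing $G(a,\xi)$ is equivalent to observing $\phi(a,\xi).$

Consider the bounded continuous function $\ell(z):=|\int(2w-1)z(dw)|$ on $\P(\W).$ For every belief $z,$
\begin{equation}\label{eq:ell}
\int\ell(z')\hat q(dz'|z,a)=\E\big|\E[2\xi_2-1\,|\,\phi(a,\xi)]\big|.
\end{equation}
This equals $0$ for $a=0$ since $\phi(0,\xi)=\xi_1.$ Let $a_n:=3\cdot2^{-n-1}.$ Let $\varphi_n:\R\to[-1,1]$ be the rescaled coordinate on each interval of $M_n,$ and let $\varphi_n=0$ outside $M_n.$ On each rectangle,
\[
2\xi_2-1=v_2,\qquad\varphi_n(\phi(a_n,\xi))=v_1\cos\vartheta(v)-v_2\sin\vartheta(v).
\]
The function $v_1v_2\cos\vartheta(v)$ is odd in $v_1.$ Therefore,
\[
\E\big[(2\xi_2-1)\varphi_n(\phi(a_n,\xi))\big]=-c_0\lambda(M_n),\qquad c_0:=\frac14\int_{[-1,1]^2}v_2^2\sin\vartheta(v)dv>0.
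\]
Since $|\varphi_n|\le1,$ expression \eqref{eq:ell} is at least $c_0/2$ for $a=a_n.$ Because $a_n\to0,$ the kernel $\hat q$ is not weakly continuous at any point $(z,0).$}
\end{example}

Thus the nonconstant test functions in Theorem~\ref{th:FK} are needed for some $C^\infty$ equations, but they are redundant under Assumption~\ref{A1} and, in particular, for real-analytic equations. As in \cite{FK}, the conditions of Theorem~\ref{th:main} are necessary and sufficient for semi-uniform Feller continuity of $P$ and $q,$ while for weak continuity of $\hat q$ they are only sufficient. For instance, a motionless and perfectly observed state in $[0,1]$ gives a weakly continuous filter \cite[Remark 1]{FK}, although the laws of the observation are not dominated.

\end{document}
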